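\documentclass[12pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{{\boldsymbol 1}}
\DeclareMathOperator{\MISE}{MISE}
\DeclareMathOperator{\ISB}{ISB}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Short proofs for Fej\'er estimators on the circle based on random rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the expansion of the mean integrated squared error of the Fej\'er distribution function estimator, due to Klar, Milo\v sevi\'c and Obradovi\'c. The variance saved by smoothing is expressed through the probability that exactly one of two randomly rotated copies of an arc contains an observation. This leaves a single kernel constant to be evaluated, and that constant is a harmonic sum. The argument needs no general theory of circular kernel estimators. It applies to Lipschitz densities, bounds the remainder, and imposes no relation between the order of the kernel and the sample size.

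Brief direct proofs of the accompanying consistency theorems and of the expansion for the density estimator are included.
\end{abstract}

\section{Introduction}

Kernel estimators of a cumulative distribution function (CDF) have been in use since the 1960s; see \citet{NA:1964} and \citet{WL:1964}. Their advantage over the empirical CDF is usually a second-order reduction of the variance \citep{AZ:1981}. On the circle, this effect was analyzed by \citet{DM:2012} and \citet{AG:2024}. More recently, \citet{KMO:2024} studied the density estimator $\hat f_{m,n}$ and the CDF estimator $\hat F_{m,n}$ built from $n$ observations and the Fej\'er kernel of order $m$. Their principal result (Theorem~6, formula~(16) and their combination in Corollary~7) gives the asymptotic mean integrated squared error (MISE) of $\hat F_{m,n}$ as
\begin{align}\label{main}
\frac1n\int_{-\pi}^{\pi}F(\theta)(1-F(\theta))\,d\theta
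-\frac{2\log m}{\pi mn}\big(1+2\pi f(-\pi)\big)+\frac{\theta_2(F)}{m^2}.
\end{align}
Here $f=F'$, and $\theta_2(F)$ is defined in (\ref{theta2}) below.

The difficult term in (\ref{main}) is the logarithmic one. In the only derivation known to us, \citet{KMO:2024} deduce it from Theorem~2.2(v) of \citet{AG:2024} by checking the kernel conditions of that theorem. This takes four lemmas (their Lemmas~8 and 10--12), which expand generalized harmonic numbers, two integrals of products of trigonometric sums, and several sine sums. One step of Lemma~11 is supported only by numerical evidence.

Our aim is to replace both the general theorem and these lemmas by one observation: when an arc is rotated, the points that enter or leave it are those swept by exactly one of its two endpoints. Apart from being an even probability density, the Fej\'er kernel then enters the variance only through a one-line bound on its second moment and the mean distance between two independent draws from it.

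\smallskip
Subsection~\ref{sec:linear} describes the ideas we borrow from earlier work. Section~\ref{sec:dens} introduces the notation and treats the density estimator. Section~\ref{sec:cdf} deals with the CDF estimator, and (\ref{main}) is proved in Subsection~\ref{sec:exp}; the mean distance is computed in the appendix. Theorems~\ref{th:cons-f}--\ref{th:cons-F} recover Theorems~3--5 of \citet{KMO:2024} and are not needed for the proof of (\ref{main}).

\subsection{Overview of related arguments in the linear case}\label{sec:linear}

On the real line, a kernel CDF estimator is an average of shifted empirical CDFs; see \citet{CR:2010}, who study its uniform consistency. Its second moment is therefore an average over two independent shifts $T,T'$, as in formula~(2) of \citet{CMT:2014}. \citet[Lemma~7.1]{LO:2020} express the resulting variance reduction for an asymmetric kernel through $E|T-T'|$. We use the same device of two independent copies. What we add is its circular form, with an exact treatment of the two endpoints that copes with the heavy tails of the Fej\'er kernel.

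The other arguments are adaptations of familiar ones. Theorem~\ref{th:cons-f} uses the standard combination of an exponential inequality and a grid. Theorem~\ref{th:mise-f} rests on the exact MISE formula for orthogonal series estimators \citep{WA:1969}; for the circle, see \citet{TE:2022}. The proof of Theorem~\ref{th:bias} condenses the Fourier computation of \citet{KMO:2024}. The appearance of the conjugate function in the error of Fej\'er means is classical \citep{BN:1971}.

\section{Circular density estimation based on random rotations}\label{sec:dens}

Let $X,X_1,X_2,\ldots$ be i.i.d.\ angles in $(-\pi,\pi]$. Their density $f$ is regarded as a $2\pi$-periodic function, and $\|\cdot\|$ is the supremum norm on $[-\pi,\pi]$. For integers $m,k\ge1$, put $N=m+1$ and $w_k=(1-k/N)_+$. The Fej\'er kernel and the density estimator are
\begin{align*}
K_m(s)&=\frac1{2\pi}+\frac1\pi\sum_{k=1}^m w_k\cos(ks)
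=\frac1{2\pi N}\Big|\sum_{j=0}^m e^{ijs}\Big|^2,\\
\hat f_{m,n}(\theta)&=\frac1n\sum_{j=1}^nK_m(\theta-X_j).
\end{align*}
Thus $K_m$ is an even probability density on $[-\pi,\pi]$. Throughout, $T$ and $T'$ are random angles of rotation with this density, independent of each other and of $X,X_1,X_2,\ldots$. We have $ET=0$, $E\sin(kT)=0$ and $E\cos(kT)=w_k$. The usual inequality $t^2\le\pi^2(1-\cos t)/2$ for $|t|\le\pi$ gives
\begin{align}\label{second}
ET^2\le\frac{\pi^2}{2}(1-w_1)=\frac{\pi^2}{2N}.
\end{align}
In particular, $T$ is bounded and tends to $0$ in probability as $m\to\infty$. This yields Fej\'er's theorem in the form
\begin{align}\label{fejer}
\sup_{x\in\R}E|h(x-T)-h(x)|\to0\quad\text{for uniformly continuous }h:\R\to\R.
\end{align}

The following result covers $m\sim n^\gamma$ for all $\gamma\in(0,1)$, whereas Theorem~3 of \citet{KMO:2024} assumes $\gamma<1/2$.

\begin{theorem}\label{th:cons-f}
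Let $f$ be continuous on the circle. If $m\to\infty$ and $m\log n/n\to0$, then $\|\hat f_{m,n}-f\|\to0$ a.s.
\end{theorem}

\begin{proof}
By (\ref{fejer}), $E\hat f_{m,n}(\theta)=Ef(\theta-T)\to f(\theta)$ uniformly. It remains to consider $Z_n=\hat f_{m,n}-E\hat f_{m,n}$. Bernstein's inequality states that the mean of $n$ i.i.d.\ centered variables, bounded in modulus by $b$ and with variance at most $v$, exceeds $\epsilon$ in modulus with probability at most $2\exp\{-n\epsilon^2/(2v+2b\epsilon/3)\}$. Since $0\le K_m\le N$ and $EK_m(\theta-X)\le\|f\|$, we may take $b=N$ and $v=N\|f\|$. For a grid $G_n$ of $n^2$ equally spaced points on the circle, we get
\[
P\Big(\max_{\theta\in G_n}|Z_n(\theta)|>\epsilon\Big)\le2n^2e^{-cn/N},\qquad c=c(\epsilon,f)>0.
\]
These bounds are summable, so the maximum tends to $0$ a.s. Finally, $|K_m'|\le N^2$, so $\|Z_n\|$ exceeds the maximum by at most $4\pi N^2/n^2\to0$.
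\end{proof}

\subsection{Asymptotic expansion for the density estimator}

All expansions will be derived under the assumption
\[
\text{(L)}\qquad f\text{ is $2\pi$-periodic, and }|f(x)-f(y)|\le L|x-y|\text{ for all }x,y\in\R.
\]
Write $a_k=E\cos(kX)$, $b_k=E\sin(kX)$ and $c_k=a_k^2+b_k^2$. Under (L), $f$ is absolutely continuous with bounded derivative, and Parseval's identity gives
\begin{align}\label{theta1}
\theta_1(f)=\int_{-\pi}^{\pi}f'(\theta)^2\,d\theta=\frac1\pi\sum_{k=1}^\infty k^2c_k<\infty.
\end{align}

\begin{remark}
\citet{KMO:2024} assume that $f=F'$ is continuously differentiable. This has to be understood on the circle, and it then implies (L). Indeed, a jump at $\pm\pi$ cannot be allowed: the density $(\theta+\pi)/(2\pi^2)$ on $[-\pi,\pi)$ has $b_k=(-1)^{k+1}/(\pi k)$, so that the series for $\theta_1(f)$ in (\ref{theta1}) and for $\theta_2(F)$ in (\ref{theta2}) diverge.
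\end{remark}

\begin{theorem}\label{th:mise-f}
Under {\upshape(L)}, as $m\to\infty$ and uniformly in $n$,
\[
\MISE(f;\hat f_{m,n})=E\int_{-\pi}^{\pi}(\hat f_{m,n}-f)^2
=\frac m{3\pi n}+\frac{\theta_1(f)}{m^2}+O(n^{-1})+o(m^{-2}).
\]
\end{theorem}

\begin{proof}
We have $\Var\cos(kX)+\Var\sin(kX)=1-c_k$ and $1-w_k=\min(k,N)/N$. By Parseval's identity,
\[
\MISE(f;\hat f_{m,n})=\frac1{\pi n}\sum_{k=1}^m w_k^2(1-c_k)+\frac1{\pi N^2}\sum_{k=1}^\infty\min(k,N)^2c_k.
\]
The first sum is $m/3+O(1)$, because $\sum w_k^2=m(2m+1)/(6N)$ and $\sum c_k<\infty$. The second increases to $\pi\theta_1(f)$.
\end{proof}

\section{Distribution function estimation based on random rotations}\label{sec:cdf}

Extend the CDF $F$ and the empirical CDF $F_n$ from $[-\pi,\pi]$ to $\R$ by letting them increase by $1$ over each period. Arcs are understood modulo $2\pi$. For $\theta\in[-\pi,\pi]$, let $A$ be the arc $(-\pi,\theta]$, and put $g(x)=P(x\in A-T)=\int_{-\pi}^{\theta}K_m(y-x)\,dy$. The CDF estimator $\hat F_{m,n}(\theta)=\int_{-\pi}^\theta\hat f_{m,n}(y)\,dy$ then satisfies
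\begin{align}\label{repr}
\hat F_{m,n}(\theta)=\frac1n\sum_{j=1}^ng(X_j)
=\int_{-\pi}^{\pi}\big(F_n(\theta-t)-F_n(-\pi-t)\big)K_m(t)\,dt.
\end{align}
Consistency follows without a density and without any restriction on the growth of $m$.

\begin{theorem}\label{th:cons-F}
If $F$ is continuous and $m\to\infty$ as $n\to\infty$, then $\|\hat F_{m,n}-F\|\to0$ a.s.
\end{theorem}

\begin{proof}
Since $F_n-F$ is periodic and $F(-\pi)=0$, formula (\ref{repr}) gives
\[
\|\hat F_{m,n}-F\|\le2\|F_n-F\|+2\sup_{x\in\R}E|F(x-T)-F(x)|.
\]
The first term tends to $0$ a.s.\ by the Glivenko--Cantelli theorem, and the second tends to $0$ by (\ref{fejer}).
\end{proof}

\subsection{Asymptotic expansions for the CDF estimator}\label{sec:exp}

We begin with the variance, which is the main step. Unless $\theta$ is said to be fixed, the constants in $O$-terms depend only on $f$.

\begin{theorem}\label{th:var}
Under {\upshape(L)},
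\[
n\Var\hat F_{m,n}(\theta)=F(\theta)(1-F(\theta))-\frac{2\log m}{\pi m}\big(f(\theta)+f(-\pi)\big)+r_m(\theta),
\]
where $r_m$ does not depend on $n$, $r_m(\theta)=O(m^{-1})$ for each fixed $\theta\in(-\pi,\pi)$, and $\int_{-\pi}^{\pi}|r_m(\theta)|\,d\theta=O(m^{-1})$.
\end{theorem}

\begin{proof}
Let $Y=\ind_{A-T}(X)$, $Y'=\ind_{A-T'}(X)$ and $p=EY$. Given $X$, these indicators are independent with mean $g(X)$. Hence $Eg(X)^2=E(YY')$, and
\begin{align}\label{two}
n\Var\hat F_{m,n}(\theta)=E(YY')-p^2=p(1-p)-\tfrac12E(Y'-Y)^2.
\end{align}
Here $p=E\{F(\theta-T)-F(-\pi-T)\}$. Since $|F(x-T)-F(x)+Tf(x)|\le LT^2/2$ and $ET=0$, the bound (\ref{second}) shows that $p=F(\theta)+O(m^{-1})$.

To evaluate the last term of (\ref{two}), condition on $T$ and $T'$, and let $D\in[0,\pi]$ be their distance along the circle. Interchanging them if necessary, we may assume that $T'\equiv T-D$ modulo $2\pi$. A rotation through $D$ then carries $A-T$ to $A-T'$, and the two endpoints sweep the arcs
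\[
I=(\theta-T,\ \theta-T+D],\qquad J=(-\pi-T,\ -\pi-T+D].
\]
We have $\ind_{A-T}+\ind_I=\ind_J+\ind_{A-T'}$, as both sides count the representatives of an angle in the real interval $(-\pi-T,\,\theta-T+D]$. Thus $Y'-Y=\ind_I(X)-\ind_J(X)$, and
\begin{align}\label{sweep}
E\big[(Y'-Y)^2\mid T,T'\big]=\int_If+\int_Jf-2\int_{I\cap J}f.
\end{align}
The arcs $I$ and $J$ have length $D\le|T|+|T'|$ and lie within distance $|T|+D$ of $\theta$ and $-\pi$, respectively. By (L),
\[
\int_If+\int_Jf=D\big(f(\theta)+f(-\pi)\big)+O(T^2+T'^2).
\]
Their initial points are at circular distance $d=\pi-|\theta|$, and $D\le\pi$, so $I\cap J$ has length $(D-d)_+$. Taking expectations in (\ref{sweep}) and using (\ref{second}) and (\ref{two}), we arrive at
\begin{align}\label{var}
n\Var\hat F_{m,n}(\theta)={}&F(\theta)(1-F(\theta))-\tfrac12ED\cdot\big(f(\theta)+f(-\pi)\big)\nonumber\\
&+O\big(m^{-1}+E(D-d)_+\big).
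\end{align}
The error term has the two asserted bounds, because
\[
(D-d)_+\le\frac{D^2}{d},\qquad\int_{-\pi}^{\pi}(D-d)_+\,d\theta=D^2,\qquad ED^2\le E(T-T')^2\le\frac{\pi^2}{N}.
\]
Finally, $\frac12ED=2\log m/(\pi m)+O(m^{-1})$ by Lemma~\ref{lem:D} in the appendix.
\end{proof}

At $\theta=\pm\pi$ the estimator is constant, so these two points have to be excluded from the pointwise statement. We turn to the integrated squared bias $\ISB(F;\hat F_{m,n})=\int_{-\pi}^{\pi}(E\hat F_{m,n}-F)^2$. By (\ref{theta1}) and the Cauchy--Schwarz inequality, $\sum\sqrt{c_k}<\infty$. Hence the Fourier series of $f$ converges uniformly, and so does the series of its conjugate function (Hilbert transform)
\[
f^\sim(\theta)=\frac1\pi\sum_{k=1}^\infty\big(a_k\sin(k\theta)-b_k\cos(k\theta)\big).
\]

\begin{theorem}\label{th:bias}
Under {\upshape(L)}, $(m+1)(F-E\hat F_{m,n})\to f^\sim-f^\sim(-\pi)$ uniformly on $[-\pi,\pi]$. Consequently, $\ISB(F;\hat F_{m,n})=\theta_2(F)/(m+1)^2+o(m^{-2})$, where
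\begin{align}\label{theta2}
\theta_2(F)=\int_{-\pi}^{\pi}\big(f^\sim(\theta)-f^\sim(-\pi)\big)^2d\theta
=\frac1\pi\sum_{k=1}^\infty c_k+\frac2\pi\Big(\sum_{k=1}^\infty(-1)^kb_k\Big)^2.
\end{align}
\end{theorem}

\begin{proof}
Passing from $f$ to $N(f-E\hat f_{m,n})$ removes the constant term and multiplies the $k$th harmonic by $N(1-w_k)=\min(k,N)$. Termwise integration gives $N(F-E\hat F_{m,n})=h_N-h_N(-\pi)$, with
\[
h_N(\theta)=\frac1\pi\sum_{k=1}^\infty\min(1,N/k)\big(a_k\sin(k\theta)-b_k\cos(k\theta)\big).
\]
Now $\|h_N-f^\sim\|\le\pi^{-1}\sum_{k>N}\sqrt{c_k}\to0$. The second equality in (\ref{theta2}) is Parseval's identity.
\end{proof}

The MISE is the sum of the integrated variance and the ISB. Since $f$ integrates to $1$, Theorems~\ref{th:var} and~\ref{th:bias} prove (\ref{main}) in the following form.

\begin{corollary}\label{cor:mise}
Under {\upshape(L)}, as $m\to\infty$ and uniformly in $n\ge1$,
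\begin{align*}
\MISE(F;\hat F_{m,n})={}&\frac1n\int_{-\pi}^{\pi}F(\theta)(1-F(\theta))\,d\theta
-\frac{2\log m}{\pi mn}\big(1+2\pi f(-\pi)\big)+\frac{\theta_2(F)}{m^2}\\
&+O\Big(\frac1{mn}\Big)+o\Big(\frac1{m^2}\Big).
\end{align*}
\end{corollary}

\subsection{Choice of the origin and the order}

For another origin $\theta_0$, apply Corollary~\ref{cor:mise} to the angles $X_j-\theta_0-\pi$. This replaces $F$ by the CDF started at $\theta_0$, and $f(-\pi)$ and $f^\sim(-\pi)$ by $f(\theta_0)$ and $f^\sim(\theta_0)$. The result is formula~(21) of \citet{KMO:2024}.

For nonuniform $f$, the order recommended in their formula~(20) satisfies $m\sim cn/\log n$, where $c=\pi\theta_2(F)/(1+2\pi f(-\pi))$. Both error terms in Corollary~\ref{cor:mise} are negligible for this choice, and substitution gives
\[
\MISE(F;\hat F_{m,n})-\MISE(F;F_n)\sim-\frac{\theta_2(F)}{c^2}\,\frac{\log^2n}{n^2}.
\]
Hence the Fej\'er estimator has a smaller MISE than the empirical CDF for all large $n$.

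\section{Concluding remarks}

The variance expansion comes from the two exact identities (\ref{two}) and (\ref{sweep}). They show that the gain from smoothing is governed by $ED$ and the error by $ET^2$. For the Fej\'er kernel, these are of order $\log m/m$ and $O(1/m)$, respectively, so no higher moments need to be expanded. The same proof gives (\ref{var}) for every even probability density on $[-\pi,\pi]$, with $ET^2$ in place of $m^{-1}$. It therefore applies to the von Mises and wrapped Cauchy kernels as well.

\appendix
\section{Auxiliary result for Subsection \ref{sec:exp}}

\begin{lemma}\label{lem:D}
The circular distance $D$ between $T$ and $T'$ satisfies
\[
\tfrac12ED=\frac{2\log m}{\pi m}+O(m^{-1}).
\]
\end{lemma}

\begin{proof}
The Fourier series of $|u|$ on $[-\pi,\pi]$ reads $|u|=\frac4\pi\sum_{k\text{ odd}}(1-\cos(ku))/k^2$, with $k\ge1$. By independence and symmetry, $E\cos(kD)=E\cos(k(T-T'))=w_k^2$. Therefore
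\[
\tfrac12ED=\frac2\pi\sum_{k\text{ odd}}\frac{1-w_k^2}{k^2}
=\frac2\pi\sum_{k\le m,\ k\text{ odd}}\Big(\frac2{Nk}-\frac1{N^2}\Big)+O(m^{-1}).
\]
The claim follows from $\sum_{k\le m,\ k\text{ odd}}1/k=\frac12\log m+O(1)$.
\end{proof}

\end{document}
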